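Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF KROTOV'S THEOREM ON THE ABSOLUTE MINIMUM OVER FUNCTIONS WITH BOUNDED DERIVATIVE

**Abstract.** We give a self-contained proof of Krotov's 1961 criterion for the lower bound of $\int F(x,y,p)\,dx$ under $y'=g(x,y,p)$, $|p|\le 1$, with fixed ends. As in his note, $F$ and $g$ are continuously differentiable, $g_p>0$, and the extreme trajectories through the ends enclose a compact domain. In suitable coordinates this domain is a rectangle, and a minimizing sequence consists of explicit broken lines. Krotov's printed inequalities correspond to $g(x,y,1)>0$ and must be reversed when $g(x,y,1)<0$; both cases are covered.

We seek the lower bound of

$$I(u)=\int_a^b F(x,y,p)\,dx \tag{1}$$

over the set $U^p$ of piecewise-smooth curves that join $A(a,a_1)$ to $B(b,b_1)$ and obey

$$y'=g(x,y,p),\qquad |p|\le 1. \tag{2}$$

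The setting is that of Krotov ([1]). The functions $F$ and $g$ are of class $C^1$ for all $x,y$ and $|p|\le1$, and $g_p>0$. Write $g^\pm=g(x,y,\pm1)$ and $F^+=F(x,y,1)$. The solutions of

$$y'=g^+,\qquad y'=g^- \tag{3}$$

through $A$ and $B$ enclose a compact domain $G$, which contains every curve of $U^p$. A piecewise-smooth arc in $G$ obeying (2) is called *admissible*. Krotov also takes $g^\pm$ to be of constant sign. We need this only to write his hypotheses in his coordinates.

The main result of ([1]), Theorem 1, is deduced there from Theorem 4 of ([2]) and from an approximation lemma whose proof is omitted. Neither is used below. Instead we take the integration constants of *both* equations (3) as coordinates. The constraint (2) then says only that both coordinates are nondecreasing.

Only the values of $g$ near $G$ matter. Replace $g$ by $g(x,\chi(y),p)$, where $\chi$ is smooth, has compact support, and equals $y$ near the ordinates of $G$. Then all solutions of (3) exist on $[a,b]$. Let $\varphi(x,\tau)$ and $\psi(x,t)$ solve the first and second equations, with $\varphi(a,\tau)=-\tau$ and $\psi(a,t)=t$. One curve of each family passes through each point of the strip $a\le x\le b$. This defines $C^1$ functions $\tau(x,y)$ and $t(x,y)$ with $\tau_y<0<t_y$ and

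$$d\tau=|\tau_y|\,(g^+dx-dy),\qquad dt=t_y\,(dy-g^-dx). \tag{4}$$

Let $(\alpha,t_A)$ and $(\beta,t_B)$ be the values of $(\tau,t)$ at $A$ and $B$, and put $R=[\alpha,\beta]\times[t_A,t_B]$.

**Lemma.** *The map $(x,y)\mapsto(\tau,t)$ is a $C^1$ diffeomorphism of $G$ onto $R$. Both coordinates are nondecreasing along every admissible arc. Every broken line in $R$ along which both coordinates are nondecreasing is the image of an admissible arc.*

**Proof.** By (4), the Jacobian is $|\tau_y|t_y(g^+-g^-)>0$, and $t$ increases strictly with $x$ along each curve $y=\varphi(x,\tau)$. So the map is injective on the strip, and a $\varphi$-curve crosses a $\psi$-curve at most once, from below. Consequently $G$ is given by

$$\max\{\varphi(x,\beta),\psi(x,t_A)\}\le y\le\min\{\varphi(x,\alpha),\psi(x,t_B)\},$$

that is, $G$ is the preimage of $R$. If $(\tau,t)\in R$, then

$$\varphi(a,\tau)\le a_1\le\psi(a,t),\qquad \varphi(b,\tau)\ge b_1\ge\psi(b,t).$$

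These two curves therefore meet, so the map is onto $R$.

By (4), the inequalities $d\tau\ge0$, $dt\ge0$ are equivalent to $g^-dx\le dy\le g^+dx$. These hold along admissible arcs. Conversely, for a nonzero vector they force $dx>0$. Hence each link of the broken line is the image of a $C^1$ graph with $g^-\le y'\le g^+$. Since $g_p>0$, equation (2) determines a continuous $p(x)$ on this graph. ∎

Next we subtract a total differential, so that motion with $p=1$ costs nothing. Let $\Phi$ be any $C^1$ function on $G$ with $\Phi_x+g^+\Phi_y=F^+$, for instance

$$\Phi(x,y)=\int_a^xF^+\bigl(\xi,\varphi(\xi,\tau(x,y))\bigr)\,d\xi .$$

Put

$$S=\frac1{\tau_y}\left(\frac{F^+-F}{g^+-g}-\Phi_y\right). \tag{5}$$

By Cauchy's mean value theorem, the quotient in parentheses extends continuously to $p=1$, with value $F_p/g_p$. So $S$ is continuous on $G\times[-1,1]$. Along an admissible arc $d\tau=\tau_y(g-g^+)\,dx$, and hence $F\,dx=d\Phi+S\,d\tau$, also where $p=1$. Thus

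$$I(u)=\Phi(B)-\Phi(A)+J(u),\qquad J(u)=\int_uS\,d\tau. \tag{6}$$

In the plane $\tau,t$ the control $p$ produces the slope

$$w=\frac{t_y}{|\tau_y|}\cdot\frac{g-g^-}{g^+-g},$$

which increases strictly from $0$ to $\infty$ as $p$ runs from $-1$ to $1$. The map $(x,y,p)\mapsto(\tau,t,w)$ is therefore a continuous bijection of the compact set $G\times[-1,1]$ onto $R\times[0,\infty]$, hence a homeomorphism. From now on we regard $S$ as a bounded continuous function $S(\tau,t,w)$. The function

$$m(\tau)=\min\{S(\tau,t,w):\ t_A\le t\le t_B,\ 0\le w\le\infty\}$$

is continuous, since the minimum is taken over a fixed compact set.

A *line* $\tilde u$ is a pair of measurable functions of $\tau$: a position $\tilde t(\tau)\in[t_A,t_B]$ and a local slope $\tilde w(\tau)\ge0$. We set $J(\tilde u)=\int S(\tau,\tilde t,\tilde w)\,d\tau$ and, for a line over $[\alpha,\beta]$, define $I(\tilde u)$ by (6). Call the line *attainable* if it rises at least as fast as its local slope:

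$$\int_r^s\tilde w\,d\tau\le\tilde t(s)-\tilde t(r)\qquad\text{whenever } r\le s. \tag{7}$$

Let us match this with ([1]). There $\varepsilon=\operatorname{sgn}g^+$ is constant and the coordinates are $\tau,y$. Krotov's potential is $\Phi=\int_c^y(F^+/g^+)\,d\eta$, integrated at fixed $\tau$, and it satisfies our equation for $\Phi$. His function $S$, formula (13) of ([1]), is $(F\,dx-d\Phi)/d\tau$, which is (5).

His $(y,q)$-line consists of a piecewise-smooth position $\tilde y(\tau)$ in $G$, with finitely many jumps, and a local control $\tilde q(\tau)\in[-1,1]$. Let $g_1(\tau,y,q)$ be the value of $dy/d\tau$ under the control $q$. His conditions (16) and (17), with the sign made explicit, are

$$\varepsilon\,\bigl[\dot{\tilde y}-g_1(\tau,\tilde y,\tilde q)\bigr]\ge0,\qquad \varepsilon\,\bigl[\tilde y(\mu+0)-\tilde y(\mu-0)\bigr]\ge0, \tag{8}$$

on the smooth pieces and at the jumps $\mu$, respectively. Another smooth increasing choice of the parameter $\tau$ multiplies $S$, $\dot{\tilde y}$ and $g_1$ by one positive function of $\tau$, and so affects nothing.

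Write $t=T(\tau,y)$. By (4), $T_y=t_y(g^+-g^-)/g^+$ has the sign $\varepsilon$. The position $\tilde t=T(\tau,\tilde y)$ and the slope $\tilde w=T_\tau+T_yg_1$ produced by $\tilde q$ satisfy

$$\dot{\tilde t}-\tilde w=T_y\,(\dot{\tilde y}-g_1).$$

So (8) says that $\dot{\tilde t}\ge\tilde w$ and that $\tilde t$ jumps only upward. Integration gives (7). Finally, his condition (18), that $(\tilde y,\tilde q)$ minimize $S$ for each fixed $\tau$, reads

$$S(\tau,\tilde t(\tau),\tilde w(\tau))=m(\tau). \tag{9}$$

**Theorem 1.** *Let $\tilde u$ be an attainable line over $[\alpha,\beta]$, for example a $(y,q)$-line satisfying (8). If (9) holds almost everywhere, then*

$$\inf_{u\in U^p}I(u)=I(\tilde u)=\Phi(B)-\Phi(A)+\int_\alpha^\beta S(\tau,\tilde t,\tilde w)\,d\tau .$$

**Proof.** Along any $u\in U^p$ the coordinate $\tau$ is nondecreasing, so

$$J(u)\ge\int_a^b m(\tau(x))\,\tau'(x)\,dx=\int_\alpha^\beta m\,d\tau=J(\tilde u). \tag{10}$$

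To approach this bound, set $\tilde t(\alpha)=t_A$ and $\tilde t(\beta)=t_B$, which preserves (7). Divide $[\alpha,\beta]$ into $n$ equal parts. Over each part $[r,s]$ draw two segments, joining in turn the points

$$\bigl(r,\ \tilde t(r)\bigr),\qquad \Bigl(s,\ \tilde t(r)+\int_r^s\tilde w\,d\tau\Bigr),\qquad \bigl(s,\ \tilde t(s)\bigr). \tag{11}$$

By (7) and $\tilde w\ge 0$, the three ordinates are in nondecreasing order. By the lemma, the resulting broken line represents a curve $\gamma_n\in U^p$. Its vertical links have $d\tau=0$, so

$$J(\gamma_n)=\int_\alpha^\beta S(\tau,t_n,w_n)\,d\tau,$$

where, on $(r,s)$, the height $t_n$ lies between $\tilde t(r)$ and $\tilde t(s)$, and the slope $w_n$ is the mean of $\tilde w$ over $(r,s)$.

Thus $t_n\to\tilde t$ at each continuity point of the monotone function $\tilde t$. Also $w_n\to\tilde w$ wherever $\tilde w$ is the derivative of its integral. Both limits hold almost everywhere. Since $S$ is bounded and continuous, $J(\gamma_n)\to J(\tilde u)$. Together with (10) and (6), this proves the theorem. ∎

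The construction (11) does not use (9). It approximates any attainable line, over any interval, by admissible arcs with the same ends. This also gives the second theorem of ([1]), whose free-end functionals (21) and (22) differ from $J$ by constants.

**Theorem 2.** *Let $\tilde u$ be an attainable line over $[\tau_1,\tau_2]\subset[\alpha,\beta]$ satisfying (9) almost everywhere. Let $d_1$ be the lower bound of $J$ over admissible arcs from $A$ to $\tau=\tau_1$, and $d_2$ the lower bound over admissible arcs from $\tau=\tau_2$ to $B$. Suppose that $J(v_1)=d_1$ and $J(v_2)=d_2$, where $v_1$ runs from $A$ to $(\tau_1,t')$, $v_2$ runs from $(\tau_2,t'')$ to $B$, and each is an admissible arc or an attainable line. If $t'\le\tilde t(\tau_1)$ and $\tilde t(\tau_2)\le t''$, then*

$$\inf_{u\in U^p}I(u)=\Phi(B)-\Phi(A)+d_1+J(\tilde u)+d_2 .$$

**Proof.** Cut $u\in U^p$ at points where $\tau=\tau_1$ and $\tau=\tau_2$, and estimate the middle piece as in (10). This gives $J(u)\ge d_1+J(\tilde u)+d_2$. Conversely, replace those of $v_1,\tilde u,v_2$ that are lines by their broken lines (11), and join the three pieces by vertical segments. These segments point upward by hypothesis and contribute nothing to $J$. The resulting curves belong to $U^p$, and their values of $J$ tend to $d_1+J(\tilde u)+d_2$. ∎

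The analogues in the plane $t,y$ follow from the reflection $y\to-y$, $p\to-p$, which interchanges the two families (3).

The factor $\varepsilon$ in (8) is not written in ([1]), but it cannot be dropped when $g^+<0$. Take

$$g=p-2,\qquad F=(1-p)\bigl[(y+2x)^2+(p-\tfrac12)^2\bigr],\qquad A=(0,0),\quad B=(1,-2).$$

Here $\tau=-x-y$, $\Phi=0$, and $S$ is the expression in brackets. The line $\tilde y=-2\tau$, $\tilde q=\frac12$ has $S=0$, no jumps, and $\dot{\tilde y}-g_1=1>0$. Yet every curve of $U^p$ has $\int_0^1p\,dx=0$ and $F\ge\frac14-\frac54p+p^2(2-p)$, so $I\ge\frac14$.

The function $S$, lines with an independent local slope, and their approximation by broken lines are due to Krotov ([1,2]). The estimate (10) is an instance of his sufficiency principle ([3]), which he extended to sliding regimes in ([4]); see ([5]) for later developments. For integrands linear in the derivative, a closely related argument is Miele's use of Green's theorem ([6]). Characteristic coordinates are classical, and both parameters $\tau$ and $t$ appear in ([1]), where they are used one at a time.

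The contribution of this note is to use them together. The usual relaxation argument ([7]) integrates the equation under a rapidly switching control and estimates the error by Gronwall's inequality, after which the right end must still be restored. In the rectangle, the curves (11) satisfy the constraint and both end conditions exactly, so all three steps disappear. I have not found this argument in the literature, although I have not been able to consult the full texts of ([2–5]).

## CITED LITERATURE

1. V. F. Krotov, The absolute minimum of functionals on a set of functions with bounded derivative, *DAN*, **140**, No. 3, 525–528 (1961).

2. V. F. Krotov, *DAN*, **137**, No. 1, 31–34 (1961).

3. V. F. Krotov, *Avtomatika i Telemekhanika*, **23**, No. 12, 1571–1583 (1962).

4. V. F. Krotov, *Avtomatika i Telemekhanika*, **24**, No. 5, 581–598 (1963).

5. V. I. Gurman, Ni Ming Kang, *Avtomatika i Telemekhanika*, No. 5, 32–46 (2011).

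6. A. Miele, Extremization of linear integrals by Green's theorem, in *Optimization Techniques* (G. Leitmann, ed.), Academic Press, New York, 1962.

7. J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984, Ch. 2.
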